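# Grid Refinement in Random Parking: A Threshold at Dimension Four

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a fixed grid, the simulation of car parking takes infinite expected time. We ask whether refining the grid removes this defect. The cars are translates of a convex body, parked until saturation on a $d$-dimensional torus of large side $L$, and the cost is the number of trials plus the number of rectangles used. A method that splits each cube after one trial, and discards the pieces containing no free point, has expected cost $O(L^d)$ for every convex body when $d\le3$, and for balls when $d\le7$. For every $d\ge4$, there is a convex body for which all rejection methods based on axis-parallel rectangles have infinite expected cost. In the worst case over convex bodies, the critical moment of the cost has order $d/\lfloor d^2/4\rfloor$. Tilted rectangles restore linear expected cost in every dimension.

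## 1. Introduction

In random parking, cars are placed one by one, each uniformly among the positions still free, until no room is left. It is natural to simulate this by keeping a directory of grid rectangles that cover the free positions, and applying the rejection method. Devroye (1986) showed that on a street the expected number of trials is infinite, however fine the grid, and noted the same difficulty in higher dimensions. His remedies, tessellations and search trees, abandon the grid. In this paper we keep the grid, let it change during the run, and ask whether that is enough.

The answer depends on the dimension. Throughout, $d\ge2$ and
$$m=\lfloor d^2/4\rfloor .$$
The cars are translates of one convex body, the region is a torus of sufficiently large side $L$, and we count trials and rectangles. We treat three problems.

1. **Splitting cubes** (Theorem 1). For a simple refinement rule, with an exact test for useless cubes, the cost has finite moments of all orders below $d/m$. The expected cost is $O(L^d)$ for all convex cars when $d\le3$, and for balls when $d\le7$.
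2. **Arbitrary axis-parallel rectangles** (Theorem 2). For a suitable cylinder, no method has a finite moment of order $d/m$. Thus, for $d\ge4$, refinement fails. For this car and $d\ge4$, splitting has cost $L^{m+o(1)}$ in probability, and no such method has a smaller exponent.
3. **Tilted rectangles** (Theorem 3). If the rectangles may have any orientation, linear expected cost is attainable for all convex cars in all dimensions.

Grid refinement is widely used for this problem, which is also known as random sequential adsorption or maximal Poisson-disk sampling. See Wang (1994), White, Cline and Egbert (2007), Gamito and Maddock (2009), Ebeida et al. (2012) and Zhang and Torquato (2013) for discs and balls, and Abbasi Moud (2026) for oriented polygons. The linear running times reported by White et al. and Ebeida et al. are empirical. Linear time has been proved for discs in the plane by Jones and Karger (2011) and Mitchell (2022), who store the free regions exactly. We know of no earlier linear bound for refinement, and of no lower bound for adaptive grids. Zhang (2018) observed occasional explosions of the directory for randomly oriented polygons, caused by closed gaps that his test was slow to recognize. Our obstruction persists with a perfect test.

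The thresholds can be guessed as follows. Pomeau (1980) and Swendsen (1981) argued heuristically that a hole of width at most $\varepsilon$ appears with probability of order $\varepsilon$; Cieśla (2016) derived from this the running time of plain rejection. Consider a hole that has width $\varepsilon$ in $j$ directions and width 1 in the others. With cubes of side $h\ge\varepsilon$, we need $h^{-(d-j)}$ cubes to cover it and $(h/\varepsilon)^j$ trials to hit it. The best $h$ gives cost $\varepsilon^{-j(d-j)/d}$, which is integrable for all $j$ only when $d\le3$.

Two things have to be supplied to make a proof of this. Holes are not convex, which is dealt with in Section 2. Also, a car that parks late is confined to a tiny hole, so its position is far from uniformly spread; this is dealt with in Section 3. Apart from John's theorem, the arguments are self-contained. In particular, they do not use the limit theory of Schreiber, Penrose and Yukich (2007).

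The main symbols are:

| Symbol | Meaning |
|---|---|
| $K$ | the car, a convex body in $R^d$ |
| $B$, $\Vert\cdot\Vert$ | the body $K-K$, and the norm with unit ball $B$ |
| $U_r(z)$, $U_r$ | open ball of radius $r$ in this norm, centered at $z$ or at $0$ |
| $L$ | integer side of the torus $R^d/LZ^d$ |
| $F(Y)$ | free set $\{x:\Vert x-y\Vert>1\text{ for all }y\in Y\}$ of a set $Y$ of positions |
| $M$ | largest number of points of $U_3$ with mutual distances above 1 |
| $T$ | cost of a simulation run |
| $\lvert A\rvert$ | volume of $A$ |

Positive constants $c,C$ may change from line to line. They depend on $K$ and on parameters such as $p,q,\eta$, but not on $L$. We take $L$ so large that every ball used is isometric to a ball of $R^d$.

## 2. Covering the Free Set

A *directory method* keeps a finite list of rectangles covering the free set. Between trials it may change the list in any way that depends only on the past. A trial selects a rectangle with probability proportional to its volume, and a uniform point in it. A car is parked there if the point is free and lies in no earlier rectangle of the list. Thus, if the volumes add up to $V$, the trial parks a car in a given set $H$ of free points with probability $|H|/V$, and the sequence of cars has the correct law.

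The method must stop with probability one, and may stop only when the free set is empty. Its cost $T$ is the number of trials plus the number of rectangles ever listed. A *grid method* is a directory method whose rectangles are all parallel to the axes. Fixed grids, quadtrees and $k$-d trees give examples.

We first show that the free set has a good cover unless the cars are close to a coincidence. For $0<\varepsilon\le1/2$, put
$$I_\varepsilon=\{0\}\cup\{2^i\varepsilon: i\ge1,\ 2^i\varepsilon\le6\}.$$
This set has $O(\log(1/\varepsilon))$ elements. For a finite nonempty set $Y$ and a vector $a=(a_y)_{y\in Y}$, define
$$f(Y,a)=\min_{z\in R^d}\ \max_{y\in Y}\ (\|z-y\|-1-a_y).$$
Call $Y$ *$\varepsilon$-regular* if $|f(Y',a)|>\varepsilon$ for all nonempty $Y'\subseteq Y$ and all $a\in I_\varepsilon^{Y'}$. Subsets of $\varepsilon$-regular sets are $\varepsilon$-regular.

**Lemma 1:**
*If $Y$ has at most $n$ points, the set of $s\in[0,1]$ for which $(1+s)Y$ is not $\varepsilon$-regular has measure at most $C_n\,\varepsilon\log^n(1/\varepsilon)$.*

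**Proof of Lemma 1:**
Fix $Y'$ and $a$, and write
$$f(s)=f((1+s)Y',a)=\min_z\max_{y\in Y'}\big((1+s)\|z-y\|-1-a_y\big).$$
Suppose that $f(s)\ge-\varepsilon$. For every $z$, some $y$ satisfies $(1+s)\|z-y\|\ge1+a_y-\varepsilon$, and hence $\|z-y\|\ge1/4$. Therefore $f(s')\ge-\varepsilon+(s'-s)/4$ for $s'>s$. It follows that $\{s:|f(s)|\le\varepsilon\}$ has diameter at most $8\varepsilon$. Now sum over $Y'$ and $a$. ∎

**Lemma 2:**
*Let $Y\subset U_3$ be $\varepsilon$-regular, with at most $M$ points. Then $F(Y)\cap U_1$ is covered by at most $C\log^M(1/\varepsilon)$ convex bodies, each having volume at most $C|F(Y)\cap U_2|$, inradius $r\ge\varepsilon$ and diameter $D\le C$. If $K$ is a Euclidean ball, we can also arrange that $r\ge cD^2$.*

**Proof of Lemma 2:**
If $Y$ is empty, use $B$. Otherwise consider the convex functions $g_y(x)=\|x-y\|-1$. Give each $x\in F(Y)\cap U_1$ a label $a\in I_\varepsilon^Y$: set $a_y=0$ if $g_y(x)\le\varepsilon$, and $a_y=2^i\varepsilon$ if $2^{i-1}\varepsilon<g_y(x)\le2^i\varepsilon$ with $i\ge1$. Then
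$$g_y(x)\le a_y+\varepsilon,\qquad a_y<2g_y(x)<6 .$$
There are at most $C\log^M(1/\varepsilon)$ labels. Fix one that occurs, and a point $x$ that carries it.

Since $f(Y,a)\le\varepsilon$, regularity gives $f(Y,a)<-\varepsilon$. So there is a point $z_0$ with $g_y(z_0)\le a_y-\varepsilon$ for all $y$. The convex body
$$S=\{z:g_y(z)\le a_y\text{ for all }y\in Y\}$$
contains $z_0+\varepsilon B$ and has diameter at most 14. By convexity, it contains the midpoint of $z_0$ and any point with label $a$. Thus $2S-z_0$ covers all points with this label.

To bound the volume of $S$, we reflect it through $x$. Put $\theta=1/22$ and $z^*=x+\theta(x-z)$. For $z\in S$ we have $\|z-x\|<11$, so $z^*\in U_{3/2}$. By convexity,
$$g_y(z^*)\ge(1+\theta)g_y(x)-\theta g_y(z)\ge(1-\theta)g_y(x)>0 .$$
Hence $\theta^d|S|\le|F(Y)\cap U_2|$, which proves the first statement.

If $K$ is a ball, the norm comes from an inner product. With $g=g_y(x)$ and $z\in S$,
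$$\begin{aligned}\|z^*-y\|^2&=(1+\theta)\|x-y\|^2-\theta\|z-y\|^2+\theta(1+\theta)\|x-z\|^2\\&\ge(1+\theta)(1+g)^2-\theta(1+2g)^2+\theta\|x-z\|^2\ \ge\ 1+\theta\|x-z\|^2 .\end{aligned}$$
Let $D$ be the diameter of $S$, and choose $z_1\in S$ with $\|z_1-x\|\ge D/2$. All points $z$ of $z_1+(S-z_1)/4\subseteq S$ are at distance at least $D/4$ from $x$. For these points and small $c$, we obtain $z^*+cD^2B\subseteq F(Y)\cap U_2$. Therefore $|S+cD^2B|\le C|F(Y)\cap U_2|$, and we may replace $S$ by $S+cD^2B$. ∎

In particular, for $Y$ as in Lemma 2,
$$F(Y)\cap U_1\ne\emptyset\quad\text{implies}\quad|F(Y)\cap U_2|\ge c\,\varepsilon^d. \tag{1}$$

**Lemma 3:**
*A convex body with inradius $r$, diameter $D$ and volume at most $v$ is contained in a rectangle, in general tilted, of volume at most $Cv$ and sides at most $CD$. The number of cubes it meets in a grid of side $h$ is at most*
$$C\,(D/r)^{m/d}\max(1,v/h^d).$$

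**Proof of Lemma 3:**
By the theorem of John (1948), the body contains an ellipsoid whose $d$-fold enlargement about its center contains the body. The rectangle circumscribed about the enlarged ellipsoid has sides $b_1,\dots,b_d$ between $cr$ and $CD$, with product at most $Cv$. It meets at most $C\prod_l\max(1,b_l/h)$ cubes. If exactly $i$ sides are shorter than $h$, this product is at most $C(D/h)^{d-i}$, and also at most $C(v/h^d)(h/r)^i$. Take the geometric mean of the two bounds with weights $i/d$ and $(d-i)/d$, and use $i(d-i)\le m$. ∎

## 3. Near Coincidences in the Parking Process

Let cars arrive according to a unit Poisson process on the torus times $(0,\infty)$, and let each arrival park if its position is free. Let $X_t$ be the set of positions occupied at time $t$, and put $F_t=F(X_t)$. Only cars in $U_3(z)$ affect $F_t\cap U_2(z)$.

We begin with a crude bound, whose merit is that the exponent grows with the number of locations.

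**Lemma 4:**
*There is a constant $c_0>0$, depending only on $K$, such that for disjoint balls $U_3(z_1),\dots,U_3(z_n)$ and $t\ge1$,*
$$P\big(F_t\text{ meets each of }U_1(z_1),\dots,U_1(z_n)\big)\le C_n\,t^{-c_0n}.$$

**Proof of Lemma 4:**
Put $A=3d(M+1)$, and let $a\ge2$ and $b=a^A$. Let $G(z)$ be the following event: there is a set $Y$ of positions of at most $M$ arrivals in $U_3(z)\times(0,a]$ such that $F(Y)$ meets $U_1(z)$, and nothing arrives in $(F(Y)\cap U_2(z))\times(a,b]$. Counting the sets $Y$ gives
$$P(G(z))\le\sum_{k=0}^M a^k\int_{U_3^k}1_{[F(Y)\cap U_1\ne\emptyset]}\ e^{-(b-a)|F(Y)\cap U_2|}\,dY .$$
Take $\varepsilon=b^{-1/(2d)}$. By (1), the integrand is at most $e^{-c\sqrt b}$ when $Y$ is $\varepsilon$-regular. Let $\mathcal I$ be the remaining part of $U_3^k$. For $s\in[0,1]$,
$$|\mathcal I|\le2^{dk}\,\big|\{Y\in U_3^k:(1+s)Y\in\mathcal I\}\big| .$$
Averaging over $s$ and using Lemma 1 yields $|\mathcal I|\le C\varepsilon\log^M(1/\varepsilon)$. Thus
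$$P(G(z))\le Ca^Mb^{-1/(3d)}=C/a .$$

Now put $\tau_i=t^{A^{i-2M}}$ for $0\le i\le2M$. We may assume that $\tau_0$ is large. Each ball $U_3(z_l)$ receives at most $M$ cars, so it receives none in at least $M$ of the $2M$ intervals $(\tau_{i-1},\tau_i]$. Hence, in one of these intervals, say $(a,b]$, at least $n/2$ of the balls receive no car. If $U_3(z_l)$ is such a ball and $F_t$ meets $U_1(z_l)$, then $G(z_l)$ occurs with $Y=X_a\cap U_3(z_l)$.

For a fixed interval, the events $G(z_l)$ are independent. The probability in the lemma is therefore at most $2M\,2^n(C/\tau_0)^{n/2}$, and we can take $c_0=A^{-2M}/2$. ∎

The next lemma gives the exponent one suggested by Pomeau and Swendsen, up to an arbitrarily small loss. We average over a one-parameter deformation, in the spirit of Wegner (1981). For the late cars we integrate the largest of the deformed densities, a device used in coding theory by Shtarkov (1987). Each late car then costs only a logarithmic factor.

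**Lemma 5:**
*Let $0<\eta<1$ and $q>0$. There are constants $C$ and $L_0$ such that, for $L\ge L_0$, $t\ge2$ and $\varepsilon\le1/2$,*
$$P(X_t\cap U_3\text{ is not }\varepsilon\text{-regular})\le C\,t^\eta\varepsilon^{1-\eta}+C\,t^{-q}.$$

**Proof of Lemma 5:**
We may assume that $t$ is large. Put $\tau=t^{\eta/2}$, and call a car *early* if it parks by time $\tau$, and *late* otherwise.

*Isolating the origin.* Fix $n$ with $c_0n\eta/2\ge q$, and consider the shells
$$\{x:10i\le\|x\|\le10i+3\},\qquad1\le i\le n .$$
Cover each shell by finitely many balls of radius 1 centered in it. By Lemma 4, $F_\tau$ meets all the shells with probability at most $Ct^{-q}$. So it suffices to fix $i$ and work on the event $G$ that $F_\tau$ misses shell $i$.

Put $W=U_{10i+1}$. For $0\le s\le1/\tau$, let $X^s$ be the process obtained by ignoring all arrivals after time $\tau$ outside $(1+s)W$. The boundary of $(1+s)W$ lies in the shell. On $G$, no late car parks in the shell, and late cars on its two sides do not interact. Hence $X^s_t\cap U_3=X_t\cap U_3$ on $G$, for every $s$.

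A *history* $\omega$ is a finite sequence of positions $y_l$ with increasing times $t_l\le t$. Write $\omega_u$ for the set of its positions with times at most $u$. The history of $X^s$ has Lebesgue density
$$\pi_s(\omega)=\exp\Big(-\int_0^\tau|F(\omega_u)|\,du-\int_\tau^t|F(\omega_u)\cap(1+s)W|\,du\Big)$$
if all mutual distances exceed 1 and all late positions lie in $(1+s)W$. Otherwise $\pi_s(\omega)=0$.

*The deformation.* Put $\rho=10n+4$. Choose a smooth vector field $\xi$ on the torus with $\xi(x)=x$ on $U_\rho$ and $\xi=0$ outside $U_{2\rho}$. For $s\le1/\tau$, the map $\varphi_s(x)=x+s\xi(x)$ is a diffeomorphism with Jacobian at most 2. It moves each point by at most $\kappa/2$, where $\kappa=C/\tau<1/2$.

Apply $\varphi_s$ to the positions in a history, and let $J_s(\omega)$ be the Jacobian of this map. Let $\mathcal I$ be the set of histories whose positions in $U_3$ are not $\varepsilon$-regular. Changing variables and averaging over $s$, we find
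$$P(G,\ X_t\cap U_3\text{ not }\varepsilon\text{-regular})\le\tau\int_0^{1/\tau}\!\!\int1_{\mathcal I}(\varphi_s\omega)\,\pi_s(\varphi_s\omega)\,J_s(\omega)\,d\omega\,ds. \tag{2}$$
Only histories $\omega$ with mutual distances above $1/2$ contribute. They have boundedly many positions in $U_{2\rho+2}$, so $J_s\le C$. Also, $\varphi_s\omega\in\mathcal I$ implies that $(1+s)(\omega_t\cap U_3)$ is not $\varepsilon$-regular. By Lemma 1, for fixed $\omega$ this happens on a set of $s$ of measure at most $C\varepsilon^{1-\eta}$.

Consequently, (2) is at most $C\tau\varepsilon^{1-\eta}\int\Pi(\omega)\,d\omega$ for any function $\Pi$ that dominates $\pi_s(\varphi_s\omega)$ for all $s$. We construct one with integral at most $C(\log t)^C$. Since $\tau(\log t)^C\le Ct^\eta$, this will finish the proof.

*The early cars.* Consider a reference parking process in which a car at $y$ excludes $y+(1-\kappa)B$ if $y\in U_{2\rho+2}$, and excludes $y+B$ otherwise. Let $F^*$ denote its free set, and $\pi^*$ the probability density of its history up to time $\tau$.

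For $y\notin U_{2\rho+2}$, the map $\varphi_s$ fixes $y+B$ pointwise. Therefore, if $\pi_s(\varphi_s\omega)>0$, the early part of $\omega$ is a possible reference history. Moreover, $F^*(\omega_u)\setminus F(\varphi_s\omega_u)$ is contained in boundedly many shells $(y+(1+\kappa)B)\setminus(y+(1-\kappa)B)$. Its volume is at most $C/\tau$, so
$$\exp\Big(-\int_0^\tau|F(\varphi_s\omega_u)|\,du\Big)\le C\,\pi^*(\text{early part of }\omega). \tag{3}$$

*The late cars.* Assume again that $\pi_s(\varphi_s\omega)>0$. The late positions of $\omega$ lie in $W$, so their number is bounded. Consider a late car $(y_l,t_l)$, and read $t_{l-1}$ as $\tau$ if it is the first one. For $x\in W$, let $\delta(x)$ be the distance from $x$ to the nearest preceding position of $\omega$ in $U_\rho$, or $\infty$ if there is none.

Between times $t_{l-1}$ and $t_l$, the point $(1+s)x$ is free for $\varphi_s\omega$ exactly when $\delta(x)>1/(1+s)$. This inequality holds at $x=y_l$. So, in that interval, the free volume in $(1+s)W$ is at least $w_l(y_l)$, where
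$$w_l(y)=|\{x\in W:\delta(x)\ge\delta(y)\}| .$$
This function does not depend on $s$. We can thus take $\Pi$ to be the right side of (3) multiplied by
$$\prod_{l\text{ late}}1_{[y_l\in W]}\ e^{-(t_l-t_{l-1})w_l(y_l)},$$
restricted to histories with boundedly many late cars.

The sets in the definition of $w_l$ are nested, so $|\{y\in W:w_l(y)\le u\}|\le u$ for all $u$. The integral of one factor over $t_l$ and $y_l$ is therefore at most
$$\int_W\min\big(t,1/w_l(y)\big)\,dy\le\int_0^t\min(|W|,1/u)\,du=1+\log(t|W|).$$
Integrate out the late cars from last to first, sum over their number, and use $\int\pi^*=1$. This gives $\int\Pi\le C(\log t)^C$. ∎

## 4. The Splitting Method

The following algorithm is a version of the hierarchical dart throwing of White, Cline and Egbert (2007). It differs in discarding a cube as soon as the parked cars jointly exclude all of it, rather than when one car does. Cubes are half-open.

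```
Put the L^d unit cubes in the directory.
REPEAT
    Remove a cube R, chosen with probability proportional to its volume.
    Generate X uniformly in R.
    IF X is free THEN park a car at X.
    Split R into 2^d equal cubes, and insert those that meet the free set.
UNTIL the directory is empty
```

Let $N_k(Q)$ be the number of cubes of side $2^{-k}$ ever listed inside the unit cube $Q$. Each listed cube gets one trial, so $T=2\sum_Q\sum_kN_k(Q)$.

**Theorem 1:**
*Let $K$ be a convex body and $0<p<d/m$, or let $K$ be a Euclidean ball and $0<p<2d/m$. There are constants $c,C,L_0$, depending on $K$ and $p$, such that the splitting method satisfies*
$$E\,N_k(Q)^p\le C\,2^{-ck} \tag{4}$$
*for all $k$, $Q$ and $L\ge L_0$. In particular, $E\,T^p<\infty$ for $L\ge L_0$. Furthermore:*

*(i) If $d\le3$, or if $K$ is a Euclidean ball and $d\le7$, then $E\,T=O(L^d)$ as $L\to\infty$.*

*(ii) If $d\ge4$, then $P(T>L^{m+\gamma})\to0$ as $L\to\infty$, for every $\gamma>0$.*

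**Proof of Theorem 1:**
Put $\beta=m/d$ in the first case and $\beta=m/(2d)$ in the second, so that $p\beta<1$. Let $h=2^{-k}$, which we may assume small. For a number $0<\eta\le1/8$ to be fixed later, put
$$t=h^{-(1-\eta)d},\qquad v=h^{(1-2\eta)d}.$$
Since $N_k(Q)\le h^{-d}$, an event of probability $O(h^{dp+1})$ contributes $O(h)$ to (4). We call such events negligible.

Run the algorithm by taking, as each trial, the next Poisson arrival that falls in a listed cube. The skipped arrivals are not free, so the parked cars are those of $X_u$.

For every dyadic cube $R$, listed or not, let $\sigma(R)$ be the time of the first arrival in $R$ after $\sigma(R')$. Here $R'$ is the parent of $R$, and $\sigma(R')$ is read as 0 if $R$ is a unit cube. A smaller cube $R$ can be listed only at time $\sigma(R')$, and only if it meets $F_{\sigma(R')}$.

Along the ancestors of $R$, the increments of $\sigma$ are independent exponential variables, with rate $2^{-id}$ for the ancestor of side $2^{-i}$. Let $R$ have side $h$. For $(1-\eta/2)k\le i<k$, the corresponding increment is at most $t$ with probability at most $h^{\eta d/2}$. There are at least $\eta k/2-1$ such indices. So $P(\sigma(R')\le t)$ decreases faster than every power of $h$. Outside a negligible event, all cubes counted by $N_k(Q)$ therefore meet $F_t$.

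Cover $Q$ by boundedly many balls of radius 1. By translation invariance of the parking process, it suffices to bound the $p$-th moment of the number $N$ of cubes that meet $F_t\cap U_1$, in any fixed grid of side $h$. Note that $N\le Ch^{-d}$.

Divide $[0,t]$ into $M+1$ equal intervals. In one of them no car parks in $U_3$. During that interval the free part of $U_2$ does not change, contains $F_t\cap U_2$, and receives no arrival. Hence
$$P(|F_t\cap U_2|>v)\le(M+1)e^{-vt/(M+1)},$$
which is negligible because $vt=h^{-\eta d}$.

Suppose now that $|F_t\cap U_2|\le v$ and that $X_t\cap U_3$ is $\varepsilon$-regular. The bodies of Lemma 2 have $D/r\le C/\varepsilon$ in general, and $D/r\le C/\sqrt\varepsilon$ for balls. By Lemma 3,
$$N\le C\,\varepsilon^{-\beta-\eta}\,h^{-2\eta d}. \tag{5}$$
If $\varepsilon=\sqrt h$, then $v<c\varepsilon^d$ for small $h$, and (1) shows that $N=0$.

Put $q=2(dp+d+1)+1$ and $\varepsilon_i=2^{-i}\sqrt h$. Let $I$ be the first index with $\varepsilon_I\le h^{q-1}$. Then $t^{-q}\le h^q\le\varepsilon_I$, and Lemma 5 gives
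$$P(X_t\cap U_3\text{ is not }\varepsilon_i\text{-regular})\le C\,h^{-\eta d}\varepsilon_i^{1-\eta},\qquad0\le i\le I .$$
For $i=I$ this event is negligible. Outside it, apply (5) at the first index $i$ for which the configuration is $\varepsilon_i$-regular. If $i=0$, then $N=0$. If $i\ge1$, the configuration is not $\varepsilon_{i-1}$-regular. We obtain
$$E\,N^p\le Ch+C\,h^{-\eta d(1+2p)}\sum_{i=1}^I\varepsilon_i^{\,1-p\beta-\eta(1+p)} .$$
Since $p\beta<1$ and $\varepsilon_i\le2^{-i}\sqrt h$, this is $O(h^c)$ when $\eta$ is small enough. This proves (4).

For $p\ge1$, Minkowski's inequality gives $E\,T^p\le CL^{dp}$. For $p\le1$, subadditivity of $x^p$ gives $E\,T^p\le CL^d$. In case (i), the value $p=1$ is allowed, because $m<d$ for $d\le3$ and $m<2d$ for $d\le7$. In case (ii), we have $d/m\le1$. Choose $p<d/m$ with $p(m+\gamma)>d$, and apply Markov's inequality. ∎

For polytopes and balls, the expected number of real arithmetic operations in case (i) is also linear. The test for a useless cube involves boundedly many nearby cars, so it is an algebraic decision problem of bounded size. If we keep one array for each cube size and scan the sizes in decreasing order, selecting a cube of side $2^{-k}$ takes $O(k+1)$ steps. This factor is absorbed by the geometric decay in (4).

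## 5. A Car That Defeats Every Grid

Put $j=\lfloor d/2\rfloor$, so that $m=j(d-j)$. Write points as $(x,x')\in R^j\times R^{d-j}$ in a rotated orthonormal frame. Choose the rotation so that $\{0\}\times R^{d-j}$ projects one-to-one onto every subspace spanned by $d-j$ axes of the torus. Almost every rotation has this property. Let
$$\|(x,x')\|=\max(|x|,|x'|_\infty),\qquad K=B/2,$$
where $|x|$ is the Euclidean length. For $d=4$, the car is the product of a disc and a square.

**Theorem 2:**
*For this car there are constants $c>0$ and $L_0$ such that every grid method satisfies*
$$P(T>n)\ge c\,n^{-d/m}\qquad(n\ge1,\ L\ge L_0).$$
*Thus $E\,T^{d/m}=\infty$, and $E\,T=\infty$ when $d\ge4$. Also, for each $\gamma>0$ there is an $a>0$ such that, for all large $L$, every grid method satisfies $P(T>aL^m)\ge1-\gamma$.*

**Proof of Theorem 2:**
Let $\Sigma=\{0\}\times[-1/4,1/4]^{d-j}$. An *$\varepsilon$-pocket* is a set $H$ of free points with three properties:

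- $|H|\le C\varepsilon^j$, for a constant $C$ fixed by the construction below;
- $H$ contains a translate of $\Sigma$;
- no free point outside $H$ lies within distance 1 of $H$.

A pocket stays free until a car parks in it. We first show that, for small $\varepsilon$,
$$P(X_1\text{ has an }\varepsilon\text{-pocket})\ge1-e^{-c\varepsilon L^d}. \tag{6}$$

*A pattern in $R^j$.* Let $u_0,\dots,u_j$ be the vertices of a regular simplex inscribed in the unit sphere. Their mutual distances exceed 1, and $\max_i\langle x,u_i\rangle\ge|x|/j$ for all $x$. Extend them to a maximal subset $Y_1$ of the sphere with mutual distances above 1. Every unit vector $w$ has $\langle w,u\rangle\ge1/2$ for some $u\in Y_1$. So the open unit balls about $Y_1$ cover $\{0<|x|<1\}$.

Let $Z$ be the set of unit vectors that these balls miss, and let $Y_2$ be a maximal subset of $\frac32Z$ with mutual distances above 1. For unit vectors $w,w'$ we have
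$$|w-\tfrac32w'|^2=\tfrac14+\tfrac32|w-w'|^2 .$$
Hence $Y_2$ is at distance more than 1 from $Y_1$, and each point of $Z$ is within distance $\sqrt{11/12}$ of $Y_2$.

By compactness, there is a $\lambda\in(0,1/10)$ with the following property. If every point of $Y_1\cup Y_2$ is moved by at most $2\lambda$, the mutual distances still exceed 1, and the open unit balls about the moved points cover
$$\{1/(8j)\le|x|\le1+\lambda\}.$$

We use two such sets. The set $Y^+$ is obtained by multiplying all points other than $u_0,\dots,u_j$ by $1+\lambda$. The set $Y^-$ is $(1-\lambda)(Y_1\cup Y_2)$. We then perturb each point by at most $\kappa$, a constant much smaller than $\lambda$.

Every $x$ with $|x|\le1/(8j)$ is within distance $1-\lambda$ of some $(1-\lambda)u_i$. So the unit balls about the perturbed $Y^-$ cover all of $\{|x|\le1+\lambda\}$.

For $Y^+$, let $y_0,\dots,y_j$ be the perturbed simplex vertices, with circumcenter $o$ and circumradius $R$. Then $|o|\le C\kappa$, and $\max_i\langle w,y_i-o\rangle\ge|w|/(2j)$ for all $w$. We impose the condition
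$$1<R<1+\varepsilon. \tag{7}$$
The function $R$ is smooth near $(u_0,\dots,u_j)$, equals 1 there, and has a nonzero derivative in the direction of dilation. So (7) holds on a set of perturbations of measure at least $c\varepsilon$.

Under (7), the point $o$ is at distance more than 1 from the perturbed $Y^+$. Any other such point $x=o+w$ with $|x|\le1+\lambda$ has $|x|<1/(8j)$, and so $|w|\le1/(2j)$. For a suitable $i$,
$$1<|x-y_i|^2\le R^2-|w|/j+|w|^2\le R^2-|w|/(2j).$$
Therefore $|x-o|\le6j\varepsilon$.

*The pocket.* Put $\Lambda=\{-\frac32,0,\frac32\}^{d-j}$. Consider the pattern
$$(Y^+\times\{0\})\ \cup\ (Y^-\times(\Lambda\setminus\{0\})),$$
with each point perturbed by at most $\kappa$ in norm, subject to (7). All mutual distances exceed 1. Let $H$ be the set of free points in
$$\Gamma=\{|x|\le1+\lambda\}\times[-2,2]^{d-j}.$$
If $(x,x')\in\Gamma$ and $|x'|_\infty>3/4$, then $x'$ is within $3/4$ of a nonzero point of $\Lambda$. The corresponding copy of $Y^-$ excludes $(x,x')$. If $|x'|_\infty\le3/4$, the copy of $Y^+$ excludes $(x,x')$ unless $|x-o|\le6j\varepsilon$. Hence
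$$(o,0)+\Sigma\ \subseteq\ H\ \subseteq\ \{|x-o|\le6j\varepsilon\}\times[-\tfrac34,\tfrac34]^{d-j}.$$
For small $\varepsilon$ we have $H+B\subseteq\Gamma$, so $H$ is an $\varepsilon$-pocket.

With probability at least $c\varepsilon$, the arrivals in $U_4\times(0,1]$ form exactly one such pattern. All of them then park, and no other car of $X_1$ affects $\Gamma$. The torus contains $cL^d$ disjoint translates of $U_4$, and the corresponding events are independent. This proves (6).

*The cost of a pocket.* The sequence of cars has the same law for every method. So, with at least the probability in (6), there is a first trial after which an $\varepsilon$-pocket $H$ is present. Condition on the run up to that trial. The method cannot stop before it parks a car in $H$, and until then its list covers a translate $\Sigma'$ of $\Sigma$.

Consider an axis-parallel rectangle of volume $V$, and project onto the directions of its $d-j$ shortest sides. By the choice of the rotation, the rectangle meets $\Sigma'$ in a set of $(d-j)$-dimensional volume at most $CV^{(d-j)/d}$. If it wraps around the torus, there are boundedly many pieces, and only $C$ changes. For a list of at most $n$ rectangles with volumes $V_i$, Hölder's inequality gives
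$$c\le\sum_iV_i^{(d-j)/d}\le n^{j/d}\Big(\sum_iV_i\Big)^{(d-j)/d}.$$
Thus $\sum_iV_i\ge c\,n^{-j/(d-j)}$, and a trial from such a list parks a car in $H$ with probability at most $C\varepsilon^jn^{j/(d-j)}$.

If $T\le n$, then the list never has more than $n$ rectangles, and one of the next $n$ trials is the first to park a car in $H$. Therefore
$$P(T>n)\ge\big(1-e^{-c\varepsilon L^d}\big)\big(1-C\varepsilon^jn^{d/(d-j)}\big).$$
For the first statement, take $\varepsilon=c'n^{-d/m}$ with $c'$ small. For the last, take $\varepsilon=A/L^d$ and $n=aL^m$. The bound becomes $(1-e^{-cA})(1-CA^ja^{d/(d-j)})$, and we choose first $A$ large and then $a$ small. ∎

Theorems 1 and 2 have the same critical moment $d/m$, and, for $d\ge4$, the same exponent $m$ of $L$. In these two respects, no choice of axis-parallel rectangles improves on plain splitting in the worst case over convex cars.

## 6. Tilted Rectangles

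The proof of Theorem 2 uses the directions of the rectangles in an essential way. Without that restriction, the obstruction disappears.

**Theorem 3:**
*For every $d\ge2$ and every convex body $K$, there is a directory method, using rectangles of arbitrary orientation, with $E\,T=O(L^d)$ as $L\to\infty$.*

**Proof of Theorem 3:**
Cover the torus by $O(L^d)$ balls $U_1(z)$. For each $z$, let $\varepsilon_z(u)$ be the largest of $\frac12,\frac14,\dots$ for which the cars in $U_3(z)$ at time $u$ form a regular set. List the rectangles that Lemma 3 provides for the bodies of Lemma 2. Renew this part of the list whenever a car parks in $U_3(z)$, which happens at most $M$ times.

Run the method in continuous time, trying each listed rectangle at a rate equal to its volume. Cars then park at rate 1 per unit of free volume, as in Section 3.

Let $\varepsilon_z$ be the value of $\varepsilon_z(u)$ for the final configuration. Subsets of regular sets are regular, so $\varepsilon_z(u)\ge\varepsilon_z$ for all $u$. Take $t=1/\varepsilon$. By Lemma 4 with $n=1$, a car parks in $U_3(z)$ after time $t$ with probability at most $C\varepsilon^{c_0}$. Together with Lemma 5 for $\eta=1/4$ and $q=1$, this gives $P(\varepsilon_z<\varepsilon)\le C\varepsilon^c$ for dyadic $\varepsilon$. In particular, $\varepsilon_z>0$ almost surely, and
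$$E\log^M(1/\varepsilon_z)\le C .$$

The number of rectangles ever listed for $z$ is at most $C\log^M(1/\varepsilon_z)$. At time $u$, the listed ones are tried at a total rate of at most
$$C\log^M(1/\varepsilon_z(u))\ |F_u\cap U_2(z)| .$$
The last factor is the rate at which cars park in $U_2(z)$. So the expected number of these trials is at most
$$C\,E\sum_u\log^M(1/\varepsilon_z(u-))\le CM\,E\log^M(1/\varepsilon_z)\le C,$$
where the sum runs over the times at which a car parks in $U_2(z)$. Summing over $z$ completes the proof. ∎

We close with the limits of these results. The cost $T$ does not include the work of finding the rectangles. This strengthens Theorem 2, but it means that Theorem 3 is a statement about trials and storage only. Theorem 1 assumes the exact test for useless cubes, and says nothing about the cheaper one-car test used in most programs. Finally, we have not decided whether splitting has finite expected cost for balls when $d\ge8$.
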